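# Approximation by Maxima of Invex Functions: How Many Pieces Are Needed?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every stationary point of an invex function is a global minimizer, but a maximum of invex functions need not have this property. We determine which continuous functions on $\mathbb R^n$, $n\ge2$, are locally uniform limits of finite maxima of invex functions. They are exactly the functions that satisfy the maximum principle, and two smooth pieces always suffice. If the pieces must be coercive, the worst-case number of pieces is $2$ in the plane and exactly $n+1$ for $n\ge3$. The lower bound comes from a landscape with a knotted ridge. For coercive Morse functions with finitely many critical points, all of index at most $r$, where $1\le r\le n-1$, the worst-case number of coercive pieces lies between $\lceil n/(n-r)\rceil$ and $\lfloor n/(n-r)\rfloor+1$.

## 1 INTRODUCTION

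Many restoration tasks are posed as

$$\text{minimize } g(x)\quad\text{subject to } f(x)\le\epsilon,\tag{1}$$

where $g$ is a regularizer and $f$ measures disagreement with the data. Invex choices of $f$ and $g$ allow non-convex models in which neither function has a spurious stationary point (Pinilla et al., 2022; Pinilla & Thiyagalingam, 2024). The two functions interact through a maximum: the feasible points of cost at most $t$ form the zero sublevel set of $\max(g-t,f-\epsilon)$. Each further constraint adds a piece to this maximum.

Pinilla & Thiyagalingam (2024, Lemma 1 and Appendix E) show that a maximum of two invex functions is quasi-invex. The kernel in their proof vanishes wherever the pieces tie, so it gives no information at the points where spurious minima can arise. We therefore ask:

*Which landscapes can be built as maxima of invex functions, and how many pieces does it take?*

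We make three contributions.

- We show that, up to locally uniform approximation, the maximum principle is the only property that such maxima inherit. This is already true with two pieces.
- We find the exact number of pieces needed when each piece is coercive. For $n\ge3$, each additional piece enlarges the class until there are $n+1$, and further pieces add nothing.
- We relate the number of coercive pieces to the indices of the saddle points, with worst-case bounds that differ by at most one.

**Table 1:** Worst-case number of pieces for locally uniform approximation on $\mathbb R^n$.

| Target | Pieces | Number |
|---|---|---|
| Maximum principle, $n\ge2$ | invex | $2$ |
| Maximum principle, $n=2$ | coercive invex | $2$ |
| Maximum principle, $n\ge3$ | coercive invex | $n+1$ |
| Coercive Morse, finitely many critical points, indices $\le r$, $1\le r<n$ | coercive invex | between $\lceil \frac n{n-r}\rceil$ and $\lfloor \frac n{n-r}\rfloor+1$ |

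## 2 PRELIMINARIES

Throughout, $n\ge2$, smooth means $C^\infty$, and $B_R$ is the open ball of radius $R$ about the origin. A function is *coercive* if it tends to $+\infty$ as $|x|\to\infty$. We write $\partial f$ for the Clarke subdifferential (Clarke, 1983).

**Definition 1 (Invexity).** A locally Lipschitz $f:\mathbb R^n\to\mathbb R$ is invex if there is a map $\eta$ such that $f(x)-f(y)\ge\zeta^T\eta(x,y)$ for all $x,y$ and all $\zeta\in\partial f(y)$.

Equivalently, every $y$ with $0\in\partial f(y)$ is a global minimizer (Hanson, 1981; Ben-Israel & Mond, 1986; Reiland, 1990). Different pieces of a maximum may have different kernels $\eta$.

**Definition 2 (Least-squares function).** A least-squares function has the form $c+|\Phi(x)|^2$, where $c\in\mathbb R$ and $\Phi$ is a smooth diffeomorphism of $\mathbb R^n$.

Such a function is smooth, coercive and invex, and it has exactly one critical point.

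**Definition 3 (Maximum principle).** A continuous $q:\mathbb R^n\to\mathbb R$ satisfies the maximum principle if $\max_Kq=\max_{\partial K}q$ for every nonempty compact set $K$.

This class contains all continuous subharmonic functions, and its members can have any number of spurious minima.

**Definition 4.** $\mathcal M_k$ is the set of locally uniform limits of functions $\max(f_1,\dots,f_k)$ in which every $f_i$ is coercive and invex.

Pieces may be repeated, so $\mathcal M_k\subset\mathcal M_{k+1}$. Appendix A.1 explains why we take limits.

## 3 RELATED WORK

**Geometry of one invex function.** Thoma et al. (2026) study when invex functions have connected sublevel sets. Boumal et al. (2026) represent smooth, globally Polyak–Łojasiewicz functions as nonlinear least squares. Our concern is what happens when several invex functions are combined.

**Unimodal decompositions.** The unimodal category counts the unimodal densities needed to express a given density as a sum or a maximum (Baryshnikov & Ghrist, 2011; Govc, 2021). After a change of sign, their maximum corresponds to a *minimum* of invex-like functions. Each mode then needs its own piece, so no bound in terms of the dimension exists.

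**Coverings by cells.** The Lusternik–Schnirelmann category is bounded below by cup-length and above in terms of dimension and connectivity (Cornea et al., 2003). Luft (1969) proves related bounds for coverings of manifolds by open cells. Mémoli et al. (2024) develop persistent versions of cup-length and category. Our lower bounds adapt the cup-length argument, and Theorem 4(a,b) translates the classical count for one set into our setting. The new phenomenon is that handling all levels together costs one more piece when $n\ge3$.

We also use the shifted cube families of Kolmogorov and Ostrand (Ostrand, 1965), the pseudo-gradient flows of Chang (1981), and the classical device of pushing critical points out of a region (cf. Phillips, 1967).

## 4 MAXIMA OF INVEX FUNCTIONS

### 4.1 ARBITRARY INVEX PIECES

**Theorem 1.** *For a continuous $q:\mathbb R^n\to\mathbb R$, $n\ge2$, the following are equivalent.*

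1. *$q$ is a locally uniform limit of finite maxima of invex functions.*
2. *$q$ satisfies the maximum principle.*
3. *$q$ is a locally uniform limit of maxima of two smooth functions without critical points.*

*Some such $q$ is not a locally uniform limit of invex functions.*

The proof is in Appendix A. The pieces it produces are not coercive, so they do not resemble regularizers that confine the solution.

### 4.2 COERCIVE PIECES

Our main result shows that coercivity leaves the class unchanged but alters the count.

**Theorem 2.** *Put $\kappa(2)=2$, and $\kappa(n)=n+1$ for $n\ge3$. Every continuous function on $\mathbb R^n$ that satisfies the maximum principle is a locally uniform limit of maxima of $\kappa(n)$ least-squares functions. Moreover,*

$$\mathcal M_1\subsetneq\mathcal M_2\subsetneq\dots\subsetneq\mathcal M_{\kappa(n)}=\mathcal M_{\kappa(n)+1}=\cdots.$$

The proof is in Appendix B. In $\mathbb R^3$, our function that needs four pieces has only two wells. The deeper well follows a trefoil knot, the shallower well fills the exterior of the knot, and a ridge separates them.

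### 4.3 THE ROLE OF SADDLE POINTS

A smooth function is *Morse* if its Hessian is nonsingular at every critical point. The *index* of a critical point is the number of negative Hessian eigenvalues.

**Theorem 3.** *Let $1\le r\le n-1$. Consider the coercive Morse functions on $\mathbb R^n$ with finitely many critical points, all of index at most $r$. The least $k$ for which $\mathcal M_k$ contains all of them satisfies*

$$\Big\lceil\frac n{n-r}\Big\rceil\le k\le\Big\lfloor\frac n{n-r}\Big\rfloor+1 .$$

The proof is in Appendix C. The bounds agree unless $n-r$ divides $n$. In particular, two coercive pieces suffice for this class when $r<n/2$, and do not suffice when $r>n/2$.

### 4.4 FEASIBLE SETS

The next result locates the need for the last piece in Theorem 2. One tolerance can be handled by $n$ constraints, but two tolerances cannot always share the same $n$ constraints.

**Theorem 4.** *In each statement, $q$ is continuous and coercive on $\mathbb R^n$, $n\ge2$, and satisfies the maximum principle.*

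*(a) For every $q$ and all $\min q\le a<b$, there is a maximum $F$ of $n$ least-squares functions with $\{q\le a\}\subset\{F\le0\}\subset\{q\le b\}$.*

*(b) For some $q,a,b$, no maximum of $n-1$ coercive invex functions has this property.*

*(c) If $n\ge3$, then for some $q$ there is no maximum $F$ of $n$ coercive invex functions with levels $a<b$ such that*

$$\{q\le1\}\subset\{F\le a\}\subset\{q\le2\},\qquad\{q\le4\}\subset\{F\le b\}\subset\{q\le5\}.$$

The proof is in Appendix D.

## 5 CONCLUSION

Invexity of the individual pieces says little about their maximum. After taking limits, only the maximum principle remains. Coercivity imposes further topological restrictions, which disappear at exactly $\kappa(n)$ pieces. Guarantees for program (1) must therefore use some relation between its pieces, such as a common kernel.

Our results concern existence, and we do not bound the conditioning of the pieces or the cost of computing them. The gap of one in Theorem 3, when $n-r$ divides $n$, is left open in general.

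## A PROOF OF THEOREM 1

We use two standard facts from differential topology (see Hirsch, 1976). First, in a connected open subset of $\mathbb R^n$, $n\ge2$, a compactly supported diffeomorphism can carry any finite list of distinct points to any other such list of the same length. Second, in a connected open subset of the plane, the same holds for lists of disjoint smooth closed disks.

We begin with two auxiliary lemmas.

**Lemma 1 (Superlevel sets).** *Let $q$ be continuous.*

*(a) If every nonempty set $\{q>t\}$ is connected and unbounded, then $q$ satisfies the maximum principle.*

*(b) If $q$ is coercive and satisfies the maximum principle, then every $\{q>t\}$ is connected.*

*(c) If $q$ satisfies the maximum principle, it agrees on any given ball with a coercive function that also does.*

*Proof.* (a) Suppose $\max_Kq>t=\max_{\partial K}q$. Then $K\cap\{q>t\}$ is nonempty, bounded, and both open and closed in $\{q>t\}$, which is impossible.

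(b) On the boundary of a bounded component of $\{q>t\}$ we would have $q=t$, contrary to the maximum principle. So all components are unbounded. They coincide because $\{q>t\}$ contains the connected exterior of a ball.

(c) The maximum principle holds for convex functions and is preserved by finite maxima. Take $\max(q,\ |x|^2-R^2+\min_{\bar B_R}q)$. ∎

By (c), we may assume that $q$ is coercive when approximating it on a ball. For $\varepsilon>0$ we then put

$$t_l=\min q+l\varepsilon,\qquad S_l=\{q\le t_l\}.\tag{2}$$

These sets are compact, their complements are connected, and $S_l\subset\operatorname{int}S_{l+1}$.

**Lemma 2 (The plane).** *If $q$ satisfies the maximum principle on $\mathbb R^2$, it is a locally uniform limit of functions $\max(g_+,g_-)$, where each $g_\pm$ is the second component of a diffeomorphism of $\mathbb R^2$.*

*Proof.* Fix a ball, take $q$ coercive, and choose $N$ so that $S_N$ contains the ball. For $1\le l\le N$, choose a smooth compact domain between $S_l$ and $\operatorname{int}S_{l+1}$, and fill in its bounded complementary components. By the smooth Schoenflies theorem, the result $D_l$ is a finite disjoint union of smooth disks. It still lies in $\operatorname{int}S_{l+1}$, because the complement of $S_{l+1}$ is connected and unbounded.

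The boundary curves of all these disks are disjoint. Move the outermost disks to round disks centered on the horizontal axis, and repeat inside each one. This changes coordinates by a diffeomorphism, which does not affect the assertion. We work in the new coordinates $(x,y)$.

Let $\chi_l$ be a sum of continuous, radially nonincreasing bumps, one for each disk of $D_l$. Each bump equals $1$ on its disk, and their supports are disjoint and lie in $S_{l+1}$. Put

$$\tilde q=t_0+\varepsilon\sum_{l=1}^N(1-\chi_l).$$

At a point whose first containing set is $S_l$, $l\ge1$, we have $\chi_j=1$ for $j\ge l$ and $\chi_j=0$ for $j\le l-2$. Hence $|\tilde q-q|\le2\varepsilon$ on $S_N$.

The function $\tilde q$ is even in $y$ and nondecreasing in $|y|$. For $\sigma>0$, the functions

$$g_\pm(x,y)=\tilde q\big(x,\max(\pm y,0)\big)\pm\sigma y$$

therefore satisfy $\max(g_+,g_-)=\tilde q+\sigma|y|$. After mollification they are smooth and satisfy $\pm\partial_yg_\pm\ge\sigma$. Thus $(x,y)\mapsto(x,g_\pm(x,y))$ is a diffeomorphism. Taking $\varepsilon$, $\sigma$ and the mollification radius small proves the lemma. ∎

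*Proof of Theorem 1.* The implication (3)⇒(1) is immediate. We treat the remaining assertions in turn.

**(1)⇒(2).** Let $f$ be invex and suppose $\max_Kf>\max_{\partial K}f$. An interior maximizer is Clarke stationary, hence a global minimizer. This contradicts the strict inequality. The maximum principle then passes to finite maxima and to locally uniform limits.

**(2)⇒(3).** Lemma 2 covers $n=2$. Let $n\ge3$, fix $R$ and $\varepsilon$, and take $q$ coercive. Choose Morse functions $g_1,g_2$ within $\varepsilon$ of $q$ on $\bar B_{R+3}$ that have no common critical point there. For example, $g_2$ can be a small generic translate of $g_1$.

Let $p_0\in\bar B_{R+1}$ be a critical point of either function. Given $p_j$, follow a path in the connected open set $\{q>q(p_j)-\varepsilon\}$ until $q$ first equals $q(p_j)+\varepsilon$. Call the endpoint $p_{j+1}$. After finitely many steps the concatenated path $\gamma$ reaches $|x|=R+2$, where we stop it. By construction,

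$$q(\gamma(s))\le q(\gamma(s'))+2\varepsilon\qquad(s\le s').$$

Since $n\ge3$, a small perturbation turns these finitely many paths into disjoint smooth embedded arcs. The arcs keep their initial points, meet no other critical points, and end outside $\bar B_{R+1}$. Extend each arc slightly at both ends, and surround the arcs by disjoint thin tubes in $B_{R+3}$ containing no further critical points. In tube coordinates $(s,w)$ we can ensure that

$$q(s,w)\le q(s',w)+4\varepsilon\qquad(s\le s').$$

Let $\psi_i$ be a diffeomorphism supported in the tubes belonging to $g_i$. Choose it to preserve $w$, never to increase $s$, and to carry the endpoint of each arc to its initial point. Then $f_i=g_i\circ\psi_i$ has no critical point in $\bar B_{R+1}$, and $f_i\le q+5\varepsilon$ there.

Every point is fixed by $\psi_1$ or by $\psi_2$, so $\max(f_1,f_2)\ge q-\varepsilon$ on the same ball. Finally, precompose both functions with a diffeomorphism $\mathbb R^n\to B_{R+1}$ that fixes $\bar B_R$ pointwise. The resulting functions have no critical points.

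**One piece is insufficient.** Let $\varphi$ be smooth on $\mathbb R^{n-1}$ with a strict local minimum that is not global. Then

$$q=\varphi(x')+|x_n|=\max(\varphi(x')+x_n,\ \varphi(x')-x_n)$$

satisfies (3) and has such a minimum too. Every continuous function close enough to $q$ on a large ball has a non-global local minimum, so it is not invex. ∎

### A.1 REMARKS ON EXACT REPRESENTATIONS

Limits cannot be omitted, because a continuously differentiable finite maximum $F$ of invex functions is itself invex. Indeed, suppose $\nabla F(x)=0$ and $f_i(x)=F(x)$. Then $f_i(y)\le f_i(x)+o(|y-x|)$, which gives $0\in\partial f_i(x)$. Hence $F\ge f_i\ge f_i(x)=F(x)$ everywhere.

## B PROOF OF THEOREM 2

### B.1 THE UPPER BOUND

The following lemma lets one least-squares function lie approximately below $q$ while approximately matching it at finitely many points.

**Lemma 3 (Nested balls).** *Let $S_1\subset\dots\subset S_N\subset B_R$ be compact sets with connected complements in $\mathbb R^n$, and let $E$ be finite. There are a diffeomorphism $\Psi$ supported in $B_R$ and radii $0<r_1<\dots<r_N<R$ such that, for every $l$,*

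$$|\Psi|<r_l\ \text{ on }S_l,\qquad|\Psi|>r_l\ \text{ on }E\setminus S_l .$$

*Proof.* Start with $\Psi=\mathrm{id}$ and $r_{N+1}=R$, and argue downward in $l$. The compact set $\Psi(S_l)$ lies in $B_{r_{l+1}}$, so it lies in $B_{r_l}$ for some $r_l<r_{l+1}$.

The set $O=B_{r_{l+1}}\setminus\Psi(S_l)$ is connected. Indeed, each of its points can be joined to the exterior of the ball by a path avoiding $\Psi(S_l)$. Before leaving the ball, that path enters the connected shell $r_l<|x|<r_{l+1}$.

Move the points of $\Psi(E)\cap O$ into this shell by a diffeomorphism supported in $O$, and compose it with $\Psi$. The conditions for $l$ now hold. Those for larger indices are preserved, since the new map is supported in $B_{r_{l+1}}$. ∎

**Cube families.** For $\delta>0$ and $0\le i\le n$, consider the cells of the grid $\delta\big(\mathbb Z^n+\frac i{n+1}(1,\dots,1)\big)$. Shrink each cell to a concentric closed cube by removing a margin of width $\delta/(4n+4)$. Call this family of cubes $\mathcal Q_i$.

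Each coordinate of a point falls in a margin for at most one $i$. There are $n$ coordinates and $n+1$ families, so the families together cover $\mathbb R^n$.

Given finitely many cubes of $\mathcal Q_i$, there is a diffeomorphism $\psi_i$ that is supported in their open cells, preserves each cell, and maps each cube into any prescribed neighborhood of its center. We call $\psi_i$ a *shrinking map*.

*Proof of the upper bound.* Suppose first that $n=2$. If $(h,g)$ is a diffeomorphism of $\mathbb R^2$, then the least-squares functions

$$\frac{h^2+(g+L)^2}{2L}-\frac L2$$

converge locally uniformly to $g$ as $L\to\infty$. Lemma 2 therefore gives two pieces.

Now let $n\ge3$. Fix a closed ball $B$ and $\varepsilon>0$, and take $q$ coercive. Keep only the cells that meet $B$, with $\delta$ so small that $q$ oscillates by at most $\varepsilon$ on each. Choose $N$ so that the set $S_N$ in (2) contains all these cells.

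For each $i$, apply Lemma 3 with $E$ the set of centers in $\mathcal Q_i$. Choose a smooth unbounded function $h$ on $[0,\infty)$, affine near $0$, with $h'>0$, $h(0)=t_0$ and $h(r_l^2)=t_l$. Then $g_i=h(|\Psi|^2)$ is a least-squares function, because

$$y\mapsto y\sqrt{\big(h(|y|^2)-t_0\big)/|y|^2}$$

extends to a diffeomorphism of $\mathbb R^n$.

For $x\in S_N$, let $l\ge1$ be least with $x\in S_l$. Then $g_i(x)<t_l\le q(x)+\varepsilon$. If $x\in E$, we also have $g_i(x)\ge t_{l-1}\ge q(x)-\varepsilon$.

Put $f_i=g_i\circ\psi_i$. With sufficiently strong shrinking,

$$f_i\le q+2\varepsilon\ \text{ on }B,\qquad f_i\ge q-3\varepsilon\ \text{ on the cubes of }\mathcal Q_i .$$

The cubes cover $B$, so $|\max(f_0,\dots,f_n)-q|\le3\varepsilon$ on $B$. ∎

### B.2 A COHOMOLOGICAL OBSTRUCTION

We write $\mathbb S^n=\mathbb R^n\cup\{\infty\}$ and use singular cohomology with $\mathbb Z/2$ coefficients (Hatcher, 2002). Superlevel sets are taken in $\mathbb R^n$.

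**Lemma 4 (Ascending flow).** *Let $f$ be coercive and invex, and let $\min f<a<b$. The inclusion $\{f>b\}\subset\{f>a\}$ is a homotopy equivalence. So is the inclusion of their preimages in any covering space of $\{f>a\}$.*

*Proof.* Wherever $f>\min f$, the compact convex set $\partial f(x)$ can be strictly separated from $0$. Upper semicontinuity and a partition of unity give a smooth vector field $v$ on $\{f>\min f\}$ with $|v|\le1$, such that $\min_{\zeta\in\partial f(x)}\zeta^Tv(x)$ is locally bounded below by a positive constant.

By the Clarke chain rule, $f$ increases along the flow of $v$. By coercivity, the set $\{a\le f\le b+1\}$ is compact, so the rate of increase there is at least some $c>0$. The flow exists for all positive times on $\{f\ge a\}$ and preserves both superlevel sets. After any time greater than $(b-a)/c$, it maps the larger set into the smaller one. This gives a homotopy inverse, and the flow lifts to every covering space. ∎

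**Lemma 5 (Vanishing products).** *Let $F=\max(f_1,\dots,f_k)$ with all $f_i$ coercive and invex, and let $\min F<a<b$. Let $W\subset\mathbb S^n$ be an open set containing $\{F>a\}\cup\{\infty\}$, and let $p:\widetilde W\to W$ be a covering. Put $\Omega_t=p^{-1}\{F>t\}$. For classes $\beta_i\in H^*(\widetilde W)$ of positive degree:*

*(a) $\beta_1\cdots\beta_k$ restricts to zero on $\Omega_a$;*

*(b) $\alpha\,\beta_1\cdots\beta_{k-1}=0$ in $H^*(\Omega_a,\Omega_b)$ for every $\alpha\in H^*(\Omega_a,\Omega_b)$.*

*Proof.* Put $D_i(t)=p^{-1}\{f_i>t\}$, and take a small open ball $V\subset W$ around $\infty$. Classes of positive degree vanish on $p^{-1}V$, which is a disjoint union of balls. For large $t$ we have $D_i(t)\subset p^{-1}V$. By Lemma 4, $\beta_i$ therefore vanishes on $D_i(a)$.

Thus $\beta_i|_{\Omega_a}$ lifts to $H^*(\Omega_a,D_i(a))$. The open sets $D_i(a)$ cover $\Omega_a$, so the product of the lifts lies in $H^*(\Omega_a,\Omega_a)=0$. This proves (a).

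For (b), the difficulty is that $D_k(a)\cap\Omega_b$ may be larger than $D_k(b)$. We avoid it by passing to the regions under the graphs. In $\Omega_a\times\mathbb R$, define the open sets

$$Z=\{(x,t):a<t<F(px)\},\qquad T=\{(x,t):b<t<F(px)\},$$
$$Z_i=\{(x,t):a<t<f_i(px)\}.$$

Then $Z=\bigcup_iZ_i$ and $Z_k\cap T=\{(x,t):b<t<f_k(px)\}$. Projection along the interval fibers gives homotopy equivalences

$$Z\to\Omega_a,\qquad T\to\Omega_b,\qquad Z_i\to D_i(a),\qquad Z_k\cap T\to D_k(b).$$

In particular $H^*(Z,T)\cong H^*(\Omega_a,\Omega_b)$. By excision and Lemma 4,

$$H^*(Z_k\cup T,T)\cong H^*(Z_k,Z_k\cap T)=0 .$$

Hence the pullback of $\alpha$ lifts to $H^*(Z,Z_k\cup T)$. For $i<k$, the pullback of $\beta_i$ lifts to $H^*(Z,Z_i)$. The product of these lifts lies in $H^*(Z,Z)=0$, which proves (b). ∎

### B.3 A FUNCTION THAT NEEDS $n+1$ PIECES

Let $n\ge3$, and write $\mathbb T^j$ for the $j$-dimensional torus.

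**The covering.** We use the classical covering of cubic polynomials by their ordered roots (cf. Arnold, 1969). Put

$$\widetilde G=\{z\in\mathbb C^3:\ z_1+z_2+z_3=0,\ |z|=1,\ z_i\ne z_j\text{ for }i\ne j\}.$$

Permutations of the coordinates act freely, and the quotient $G$ is a noncompact $3$-manifold.

Send $z$ to the coefficients $(A,B)$ of $\prod_j(\xi-z_j)=\xi^3+A\xi+B$. Then rescale to the unique point $(t^2A,t^3B)$, $t>0$, on the unit sphere of $\mathbb C^2$. This induces a continuous injection $G\to\mathbb S^3$, which is an open embedding by invariance of domain. It is not onto, since $G$ is noncompact, so $G$ embeds in $\mathbb R^3$. Its image in $\mathbb S^3$ is the trefoil complement, although we do not need this fact.

Iterating $\mathbb S^1\times\mathbb R\cong\mathbb R^2\setminus\{0\}$ embeds $\mathbb R^3\times\mathbb T^{n-3}$ as an open subset of $\mathbb R^n$. We may thus regard $G\times\mathbb T^{n-3}$ as an open subset of $\mathbb S^n$, with a six-sheeted covering

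$$p:\widetilde G\times\mathbb T^{n-3}\to G\times\mathbb T^{n-3}.$$

Define $\rho=10\min_{i<j}|z_i-z_j|$ on this open set, and $\rho=0$ elsewhere on $\mathbb S^n$. The function $\rho$ is continuous because $\{\rho\ge t\}$ is compact for $t>0$.

Since $\sum_{i<j}|z_i-z_j|^2=3$, at most one of the three differences has modulus at most $1/2$. Hence $p^{-1}\{0<\rho\le5\}$ consists of three disjoint parts, which the permutations exchange transitively. Call the part with $|z_1-z_2|\le1/2$ the *first part*. Use the coordinates

$$u=\frac{z_1-z_2}{\sqrt2},\qquad v=\frac{z_1+z_2-2z_3}{\sqrt6},\qquad|u|^2+|v|^2=1 .$$

Then $\rho$, $\arg u$, $\arg v$ and the torus angles identify the first part with $(0,5]\times\mathbb T^{n-1}$. It follows that every shell $\{s<\rho<s'\}$ with $0<s<s'\le5$ is connected. The set $\{\rho>s\}$ is connected too, because each of its components has a boundary point with $\rho=s$ and therefore meets this shell.

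**The function.** Choose the point $\infty$ in $\{2<\rho<3\}$, and choose $R$ with $\{|x|\ge R\}\subset\{2<\rho<3\}$. Let $\varphi$ equal $0$ on $[0,1]$, $6$ on $[2,3]$ and $3$ on $[4,\infty)$, with linear interpolation in between. Define

$$q(x)=\varphi(\rho(x))+\max(|x|-R,0).\tag{3}$$

This function is continuous and coercive. Each $\{q>t\}\cup\{\infty\}$ is the whole sphere, a set $\{\rho>s\}$, a shell, or a ball about $\infty$. All of these remain connected when $\infty$ is removed. By Lemma 1(a), $q$ satisfies the maximum principle.

**The obstruction.** Put

$$W=\{\rho>1\},\qquad X=\{\rho\ge3\},\qquad C=\{\rho\ge4\}.$$

We claim that no maximum $F$ of $n$ coercive invex functions admits levels $a<b$ with

$$F<a\text{ on }\mathbb S^n\setminus W,\qquad F>a\text{ on }X,\qquad F>b\text{ on }\partial X,\qquad F\le b\text{ on }C.\tag{4}$$

*Proof.* Assume (4). Then $\min F<a$ and $\{F>a\}\cup\{\infty\}\subset W$, so Lemma 5 applies. Writing tildes for preimages under $p$, we have inclusions of pairs

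$$(\widetilde X,\partial\widetilde X)\subset(\Omega_a,\Omega_b)\subset(\widetilde W,\widetilde W\setminus\widetilde C).\tag{5}$$

The space $\widetilde X$ is a compact $n$-manifold whose boundary consists of three copies of $\mathbb T^{n-1}$. Let $\Sigma$ be the copy in the first part.

Let $\beta_1,\dots,\beta_{n-1}\in H^1(\widetilde W)$ be the classes of the circle-valued maps $\arg(z_1-z_2)$, $\arg(z_1-z_3)$ and the $n-3$ torus angles. On $\Sigma$ we have $z_1-z_3=(u+\sqrt3v)/\sqrt2$ and $|u|<\sqrt3|v|$. So $\arg(z_1-z_3)$ is homotopic to $\arg v$ there, and

$$\langle\beta_1\cdots\beta_{n-1},[\Sigma]\rangle=1 .$$

Let $e\in H^0(\widetilde W\setminus\widetilde C)$ be the indicator of the first part. Let $\alpha\in H^1(\widetilde W,\widetilde W\setminus\widetilde C)$ be its image under the connecting homomorphism. That homomorphism commutes with multiplication by absolute classes and is adjoint to the boundary map. Therefore

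$$\langle\alpha\beta_1\cdots\beta_{n-1},[\widetilde X,\partial\widetilde X]\rangle=\langle e\,\beta_1\cdots\beta_{n-1},[\partial\widetilde X]\rangle=1 .$$

The product is thus nonzero on the smallest pair in (5). By Lemma 5(b), it vanishes on the middle pair. This contradiction proves the claim. ∎

*Completion of the proof of Theorem 2.* Let $n\ge3$. All four sets in (4) lie in $B_R$. If $|F-q|<1$ on $\bar B_R$, then (4) holds with $a=3/2$ and $b=9/2$. Hence the function (3) lies in $\mathcal M_{n+1}\setminus\mathcal M_n$. For $n=2$, the last assertion of Theorem 1 and Appendix B.1 give $\mathcal M_1\ne\mathcal M_2$.

If $\mathcal M_k=\mathcal M_{k+1}$, then approximating $k+1$ pieces of a maximum by $k$ pieces shows that $\mathcal M_{k+1}=\mathcal M_{k+2}$. Since $\mathcal M_{\kappa(n)-1}\ne\mathcal M_{\kappa(n)}$, all earlier inclusions must be strict. Finally, Theorem 1 and Appendix B.1 show that, for every $k\ge\kappa(n)$, $\mathcal M_k$ is the class of functions satisfying the maximum principle. ∎

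## C PROOF OF THEOREM 3

Fix a smooth convex function $\theta$ with $\theta(t)=0$ for $t\le-1$ and $\theta(t)=t$ for $t\ge1$. Put

$$\operatorname{smin}(s,t)=s-\theta(s-t),\qquad\operatorname{smax}(s,t)=-\operatorname{smin}(-s,-t).$$

Both functions have nonnegative partial derivatives that sum to one. Also $\min-1\le\operatorname{smin}\le\min$, with $\operatorname{smin}=\min$ when $|s-t|\ge1$.

### C.1 THE UPPER BOUND

*Proof.* Let $q$ belong to the class in the theorem, and put $k=\lfloor n/(n-r)\rfloor+1$. Let $\phi_\tau$ be the complete flow of $\nabla q/(1+|\nabla q|^2)$, and let $L$ exceed all critical values of $q$.

As $\tau\to\infty$, the compact sets $K_\tau=\{q\circ\phi_\tau\le L+1\}$ decrease to the set $\Gamma$ of points with bounded forward orbit. Each such orbit converges to a critical point. For this ascending flow, the stable manifold of a critical point has dimension equal to its index. Thus $\Gamma$ is a finite union of manifolds of dimension at most $r$.

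The tuples $(v_1,\dots,v_k)$ for which $\bigcap_i(\Gamma-v_i)\ne\emptyset$ have the form $(\gamma_1-x,\dots,\gamma_k-x)$ with $\gamma_i\in\Gamma$. They form a null set, because $kr+n<kn$. Choose arbitrarily small $v_i$ outside this set. By compactness, there is $\tau>0$ such that

$$\bigcap_i(K_\tau-v_i)=\emptyset.\tag{6}$$

Choose a smooth $\lambda$ that equals $\min q-1$ on $(-\infty,L]$, has positive derivative on $(L,\infty)$, and satisfies $\lambda(t)\ge t+1$ for $t\ge L+1$. Define

$$f=\operatorname{smin}\big(q,\ \lambda\circ q\circ\phi_\tau\big).$$

Then $f\le q$, with equality off $K_\tau$, so $f$ is coercive. Where $q\circ\phi_\tau\le L$, the function $f$ takes its global minimum value $\min q-1$. Everywhere else, both arguments of $\operatorname{smin}$ have positive derivative along the flow, and so does $f$. Hence $f$ is invex.

By (6), for every $x$ there is an $i$ with $f(x+v_i)=q(x+v_i)$. Therefore

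$$\min_iq(x+v_i)\le\max_if(x+v_i)\le\max_iq(x+v_i).$$

Letting the $v_i$ tend to zero gives $q\in\mathcal M_k$. ∎

### C.2 THE LOWER BOUND

*Proof.* Put $c=n-r$ and $m=\lfloor(n-1)/c\rfloor$, so that $m+1=\lceil n/c\rceil$. We construct a function with a ridge along $(\mathbb S^c)^m$. Write

$$x=(y_0,x_1,\dots,x_m,z)\in\mathbb R\times(\mathbb R^c)^m\times\mathbb R^{n-1-mc},$$

and define

$$y_j=y_{j-1}^2+|x_j|^2-2,\qquad u=y_m^2+|z|^2 .$$

The polynomial $u$ has three properties.

- **Its low values form a tube.** If $|y_j|<2$, then $0<y_{j-1}^2+|x_j|^2<4$, so $|y_{j-1}|<2$. Hence the vectors $\omega_j=(y_{j-1},x_j)/\sqrt{2+y_j}$, together with $(y_m,z)$, identify $W=\{u<4\}$ with the product of $(\mathbb S^c)^m$ and an open ball.

- **Its other critical points have at least $c$ negative directions.** At a critical point with $u>0$, we have $z=0$ and $\nabla y_m=0$. Since $\partial y_m/\partial y_0=\prod_{j<m}2y_j$, there is a largest $j<m$ with $y_j=0$. Differentiating in $x_i$ gives $x_i=0$ for $i>j$. Thus $y_{j+1}=-2$, all later $y_i$ equal $2$, and $u=4$. The Hessian block in $x_{j+1}$ is $2\prod_{i=j+1}^m(2y_i)\,I_c$, which is negative definite.

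- **It increases outward at infinity.** Give $y_0,x_j,z$ the weights $1,2^{j-1},2^m$, and let $E$ be the corresponding weighted Euler field. The leading weighted-homogeneous part of $u$ is obtained by deleting the constants $-2$, and it is positive away from the origin. So $u$ is coercive, and $Eu>0$ outside some ball $B\supset\{u\le4\}$.

Replace $u$ by $\operatorname{smax}(u,e^{|x|^2}-C)$, with $C$ so large that nothing changes on $B$. Both arguments increase along $E$ outside $B$, so no critical point is created. Far away, the new function equals $e^{|x|^2}-C$.

Next, add a small multiple of the sum of height functions of the $\omega_j$, multiplied by a cutoff that equals $1$ on $\{u\le1/2\}$ and is supported in $\{u<1\}$. The critical points in $W$ become nondegenerate. Their indices are multiples of $c$, and exactly one of them, $o$, has index $0$. It lies in $\{u=0\}$.

Finally, make a $C^2$-small Morse perturbation near the compact critical set at level $4$. We obtain a Morse function $w$ with finitely many critical points. All of them except the global minimizer $o$ have index at least $c$. For small perturbations, $w>3$ off $W$, and $w<1$ on

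$$M=\{y_m=1/2,\ z=0\}\cong(\mathbb S^c)^m .$$

Choose a smooth $\gamma$ on $(w(o),\infty)$ such that $\gamma'<0$, $\gamma\to+\infty$ at $w(o)$, and $\gamma(t)=1/\log(t+C)$ for large $t$. Then $q=\gamma\circ w$ equals $|x|^{-2}$ far away. It therefore extends across the point at infinity with a nondegenerate minimum.

Now regard $o$ as the new point at infinity. On $\mathbb S^n\setminus\{o\}\cong\mathbb R^n$, the function $q$ is coercive and Morse, with finitely many critical points, all of index at most $n-c=r$. The sets $M$ and $\mathbb S^n\setminus W$ are compact in this copy of $\mathbb R^n$, and

$$q<\gamma(3)\ \text{ on }\mathbb S^n\setminus W,\qquad q>\gamma(1)>\gamma(3)\ \text{ on }M.\tag{7}$$

Suppose a maximum $F$ of $m$ coercive invex functions were sufficiently close to $q$ on these two sets. Then, for some $a$,

$$F<a\ \text{ on }\mathbb S^n\setminus W,\qquad F>a\ \text{ on }M.\tag{8}$$

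The maps $\omega_j$ give $m$ classes in $H^c(W)$ whose product is nonzero on $M$, and hence on $\{F>a\}$. This contradicts Lemma 5(a) for the trivial covering. Thus $q\notin\mathcal M_m$. ∎

## D PROOF OF THEOREM 4

*Proof.* **(a)** Put $\varepsilon=(b-a)/4$, and choose $R$ with $\{q\le b\}\subset B_R$. Take the cube families of Appendix B.1, keeping the cells that meet $\bar B_{R+1}$. Make these cells so small that their diameter is below $1$ and $q$ oscillates by at most $\varepsilon$ on each.

For $1\le i\le n$, apply Lemma 3 to the single set $\{q\le a+\varepsilon\}$ and the centers in $\mathcal Q_i$. This gives $\Psi_i$ and a radius $r_i$. Put $f_i=|\Psi_i\circ\psi_i|^2-r_i^2$. Choose the shrinking map so that $f_i>0$ on every cube of $\mathcal Q_i$ whose center has $q>a+\varepsilon$.

The set $K=\{\max_{1\le i\le n}f_i\le0\}$ lies in $B_{R+1}$, which the cubes cover. Therefore

$$\{q\le a\}\subset K\subset\{q\le a+2\varepsilon\}\cup\bigcup\mathcal Q_0 .$$

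Form $S$ by adding to $\{q\le a+2\varepsilon\}$ the cubes of $\mathcal Q_0$ that meet it, and then filling in the bounded complementary components. By Lemma 1(b), $S\subset\{q\le a+3\varepsilon\}$. Each cube of $\mathcal Q_0$ is either contained in $S$ or disjoint from it.

The complement of $S$ is connected and contains the nonempty open set $\{a+3\varepsilon<q<b\}$. By shrinking the cubes outside $S$ and moving their centers, we obtain a diffeomorphism $\Theta$ that fixes $S$ pointwise and carries those cubes into this open set. Then $\{q\le a\}\subset\Theta(K)\subset\{q\le b\}$. The functions $f_i\circ\Theta^{-1}$ prove (a).

**(b)** Use the function of Appendix C.2 with $c=1$, so that $m=n-1$. It is coercive and has no local maximum, so it satisfies the maximum principle. Take $a=\gamma(3)$ and $b=\gamma(1)$. By (7), the inclusions in (a) force $F\le0$ off $W$ and $F>0$ on the compact set $M$. Then (8) holds at a small positive level, which is impossible with $n-1$ pieces.

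**(c)** Use the function (3), with the sets $W,X,C$ of Appendix B.3. The stated inclusions give $F\le a$ off $W$, $F>a$ on $X$, $F>b$ on $\partial X$, and $F\le b$ on $C$. Since $X$ is compact, increasing $a$ slightly yields (4), which is impossible with $n$ pieces. ∎

## REFERENCES

V. I. Arnold. The cohomology ring of the colored braid group. *Mathematical Notes*, 5, 1969.

Y. Baryshnikov and R. Ghrist. Unimodal category and topological statistics. *Proceedings of NOLTA*, 2011.

A. Ben-Israel and B. Mond. What is invexity? *Journal of the Australian Mathematical Society, Series B*, 28, 1986.

N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. *Journal of Mathematical Analysis and Applications*, 80, 1981.

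F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

O. Cornea, G. Lupton, J. Oprea, and D. Tanré. *Lusternik–Schnirelmann Category*. American Mathematical Society, 2003.

D. Govc. Unimodal category and the monotonicity conjecture. *Journal of Applied and Computational Topology*, 5, 2021.

M. A. Hanson. On sufficiency of the Kuhn–Tucker conditions. *Journal of Mathematical Analysis and Applications*, 80, 1981.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

E. Luft. Covering of manifolds with open cells. *Illinois Journal of Mathematics*, 13, 1969.

F. Mémoli, A. Stefanou, and L. Zhou. Persistent cup product structures and related invariants. *Journal of Applied and Computational Topology*, 8, 2024.

P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71, 1965.

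A. Phillips. Submersions of open manifolds. *Topology*, 6, 1967.

S. Pinilla, T. Mu, N. Bourne, and J. Thiyagalingam. Improved imaging by invex regularizers with global optima guarantees. *NeurIPS*, 2022.

S. Pinilla and J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. *ICLR*, 2024.

T. W. Reiland. Nonsmooth invexity. *Bulletin of the Australian Mathematical Society*, 42, 1990.

V. Thoma, Z. Shen, and N. He. On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045, 2026.
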